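\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\obj}{\operatorname{OBJ}}
\newcommand{\lp}[1]{\overline{\mathrm{#1}}}

\title{A short proof that dual multipliers preserve the LP bound of aggregated linearizations of quadratic binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Punnen and Kaur showed that four explicit linearizations of the quadratic binary optimization problem keep their LP bounds when constraints are aggregated with optimal dual multipliers, and that for three of them this bound is the Glover--Woolsey bound. We give a short, complete proof that covers all of these aggregations at once and allows linear side constraints. It consists of one averaging step and one identity from LP duality. We also give a unified proof of validity for positive multipliers, and clarify how validity and the Glover--Woolsey bound can be obtained together with $2n$ general constraints.
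\end{abstract}

\section{Introduction}

Let $Q=(q_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal, let $\mathbf c\in\mathbb R^n$, and let $K\subseteq[0,1]^n$ be a nonempty polytope. Put $R_i=\{j:q_{ij}\ne0\}$. We consider the \emph{quadratic binary optimization problem} (QBOP)
\begin{align*}
\text{Maximize}\quad&\sum_{i=1}^n\sum_{j\in R_i}q_{ij}x_ix_j+\sum_{i=1}^nc_ix_i\\
\text{Subject to:}\quad&\x\in K\cap\{0,1\}^n.
\end{align*}
The choice $K=[0,1]^n$ gives the unconstrained problem QUBO.

An \emph{explicit linearization} turns QBOP into a mixed integer linear program (MILP) by substituting a variable $y_{ij}$ for each product $x_ix_j$. It is \emph{precise} if its feasible solutions are exactly the pairs $(\x,\y)$ with $\x\in K\cap\{0,1\}^n$ and $y_{ij}=x_ix_j$. The classical examples are the models DW of Dantzig and Watters~\cite{dantzig,watters}, FT of Fortet~\cite{fortet}, and GW of Glover and Woolsey~\cite{gw74}. For QUBO, the linear programming (LP) relaxation of GW gives the roof duality bound~\cite{hhs}.

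Unit-weight aggregation of the constraints of GW goes back to Glover and Woolsey~\cite{gw73} and Goldman~\cite{goldman}. Punnen and Kaur~\cite{pk} introduced a fourth model, PK, and studied weighted aggregations of all four, some with only $2n$ general constraints. Their main theorem~\cite[Theorem~29]{pk} says that optimal dual multipliers preserve the LP bound, and that the aggregations of GW, FT and PK then all have the bound of GW.

Their proof has three parts. First, GW is compared with FT by perturbing an optimal solution (Theorem~22). Next, GW is compared with PK through two lemmas on asymmetric optimal solutions, which distinguish the signs of $q_{ij}$, and an iterative repair of violated constraints (Lemmas~24 and~25, Theorem~26). Finally, a general aggregation theorem is applied (Theorem~28). Its proof is deferred to a thesis, which we have not seen.

We replace the first two parts by one observation: the constraints of PK make the average of $y_{ij}$ and $y_{ji}$ feasible for FT. This holds at every feasible point, so no perturbation, sign distinction or iteration is needed. If A is a dual-weighted aggregation of $\mathrm M\in\{\mathrm{GW},\mathrm{FT},\mathrm{PK}\}$, the whole proof is then a cycle of inequalities between LP bounds:
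\[
\obj(\lp{FT})\le\obj(\lp A)\le\obj(\lp M)\le\obj(\lp{PK})\le\obj(\lp{FT}).
\]
The first and third are inclusions of feasible sets. The second comes from grouping the terms of a sum, and the fourth from averaging.

Both tools are standard. Averaging over a symmetry of a linear program is described, for example, by B\"odi, Herr and Joswig~\cite[Proposition~13]{bhj}. The grouping step is the classical argument for surrogate constraints and row aggregation~\cite{geoffrion,glover,zipkin}, and the link with surrogate duality is already noted in~\cite{pk}. Our contribution is the shorter route. The only result we use without proof is the LP duality theorem.

Sections~2 and~3 define the models and discuss their validity. The main theorem is proved in Sections~4.1 and~4.2, which depend only on the definitions.

\section{Basic Explicit MILP Models}

Let $E=\{(i,j):q_{ij}\neq0\}$. By symmetry, $(i,j)\in E$ if and only if $(j,i)\in E$. Every model below has a variable $y_{ij}$ for each $(i,j)\in E$ and maximizes
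\[
f(\x,\y)=\sum_{(i,j)\in E}q_{ij}y_{ij}+\sum_{i=1}^nc_ix_i.
\]
We write the constraints in terms of the slacks
\begin{gather*}
a_{ij}=1-x_i-x_j+y_{ij},\qquad g_{ij}=x_i-y_{ij},\qquad d_{ij}=x_i-y_{ji},\\
b_{ij}=g_{ij}+d_{ij}=2x_i-y_{ij}-y_{ji},\qquad t_{ij}=y_{ji}-y_{ij}.
\end{gather*}
The four \emph{basic models} share the conditions $\x\in K\cap\{0,1\}^n$ and $\y\ge0$, and the \emph{type~1 constraints} $a_{ij}\ge0$ for $(i,j)\in E$. They differ in their \emph{type~2 constraints}, also imposed for every $(i,j)\in E$:
\begin{align*}
\text{DW:}\quad&x_i+x_j-2y_{ij}\ge0,\\
\text{GW:}\quad&g_{ij}\ge0,\quad d_{ij}\ge0,\\
\text{FT:}\quad&g_{ij}\ge0,\quad t_{ij}\ge0,\\
\text{PK:}\quad&b_{ij}\ge0.
\end{align*}
In DW, $\y$ is also required to be binary. Since $t_{ji}=-t_{ij}$, the constraints $t_{ij}\geq 0$ of FT say that $\y$ is symmetric.

As in~\cite{pk}, $\lp M$ denotes the LP relaxation of a model M, in which binary variables range over $[0,1]$, and $\obj$ denotes the optimal value. The four basic relaxations are bounded. They are also feasible, since we may take any $\x\in K$ and $y_{ij}=x_ix_j$. Thus they have optimal solutions.

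\section{Linearization by Weighted Aggregation}

To form an \emph{aggregation} of a basic model, choose disjoint blocks of its type~1 and type~2 constraints. Replace each block $\{s_r\ge0:r\in B\}$ by the single constraint
\[
\sum_{r\in B}w_rs_r\ge0,
\]
with multipliers $w_r\ge0$. Keep all other conditions, and add the bounds $y_{ij}\le1$.

The models of~\cite[Section~3]{pk} replace one or more families of constraints by the corresponding inequalities below, for $i=1,\dots,n$:
\begin{equation}\label{agg}
\begin{gathered}
\sum_{j\in R_i}\alpha_{ij}a_{ij}\ge0,\qquad
\sum_{j\in R_i}\beta_{ij}b_{ij}\ge0,\qquad
\sum_{j\in R_i}\theta_{ij}t_{ij}\ge0,\\
\sum_{j\in R_i}\gamma_{ij}g_{ij}\ge0,\qquad
\sum_{j\in R_i}\delta_{ij}d_{ij}\ge0,\qquad
\sum_{j\in R_i}(\gamma_{ij}g_{ij}+\delta_{ij}d_{ij})\ge0.
\end{gathered}
\end{equation}
The name of a model lists the multipliers it uses. The symbol $\gamma+\delta$ refers to the last inequality, and a leading $*$ means that the type~1 constraints are kept. For example, GW($\alpha,\gamma+\delta$) has $2n$ \emph{general constraints}, that is, constraints other than bounds and those defining $K$. Where~\cite{pk} omits the bounds $y_{ij}\le1$, they already hold in the LP relaxation, because $\y$ is declared binary or one of the families $g_{ij}\ge0$, $d_{ij}\ge0$ is kept. So our definitions give the same models and relaxations.

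The following theorem collects the validity results~\cite[Theorems~2--12]{pk}. It is not needed for the main theorem.

\begin{theorem}\label{valid}
Suppose that the multipliers in \eqref{agg} are positive. Then DW($\alpha$) is precise. So is every model obtained from GW, PK or FT by \eqref{agg}, provided it does not use both $\alpha$ and $\theta$.
\end{theorem}

\begin{proof}
A binary $\x\in K$ with $y_{ij}=x_ix_j$ satisfies all the constraints. Conversely, let $(\x,\y)$ be feasible. We use the following rule. For fixed $i$, if the slacks in a family of constraints are all nonpositive, then they are all zero, whether or not the family was aggregated. For $\gamma+\delta$, we treat $g$ and $d$ as one family.

Suppose that $\theta$ is not used. If $x_i=0$, then $y_{ij}=y_{ji}=0$ for all $j\in R_i$. This follows from the rule in GW and PK, from the rule and symmetry in FT, and from integrality in DW. Together with $\y\le1$, it gives $y_{ij}\le x_ix_j$ on $E$. If $x_i=1$, then $a_{ij}=y_{ij}-x_j\le0$ for all $j\in R_i$, and the rule gives $y_{ij}=x_j$.

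Suppose that $\theta$ is used, so that the constraints $a_{ij}\ge0$ are kept. The rule for $g$ gives $y_{ij}=0$ when $x_i=0$, and hence $y_{ij}\le x_i$ on $E$. If $x_i=1$, then $y_{ji}\le x_j\le y_{ij}$ for all $j\in R_i$, and the rule for $t$ gives $y_{ij}=x_j$.
\end{proof}

The proviso is necessary, although a remark after~\cite[Theorem~12]{pk} asserts that FT($\alpha,\theta$) is valid. Consider the QUBO instance EX1 with
\[
Q=\begin{pmatrix}0&1&1&2\\1&0&1&2\\1&1&0&2\\2&2&2&0\end{pmatrix}
\quad\text{and}\quad\mathbf c^T=(0,0,0,-12),
\]
whose optimal value is $6$. Let $\theta_{12}=\theta_{23}=\theta_{31}=2$, and let all other multipliers be $1$. Take $\x^T=(1,1,1,0)$ and $y_{21}=y_{32}=y_{13}=y_{14}=y_{24}=y_{34}=1$, with all other $y_{ij}$ zero. This point is feasible for FT($\alpha,\theta$) and has value $9$. The main theorem concerns only LP bounds and does include this model.

\section{Linear Programming Relaxations}

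\subsection{LP relaxations of the basic models}

\begin{theorem}\label{basic}
$\obj(\lp{FT})=\obj(\lp{GW})=\obj(\lp{PK})$, and every optimal solution of $\lp{FT}$ is optimal for all three.
\end{theorem}

\begin{proof}
The feasible sets satisfy $\lp{FT}\subseteq\lp{GW}\subseteq\lp{PK}$, because $d_{ij}=g_{ij}$ for symmetric $\y$ and $b_{ij}=g_{ij}+d_{ij}$. Given $(\x,\y)$ feasible for $\lp{PK}$, put
\[
\hat y_{ij}=\tfrac12(y_{ij}+y_{ji}).
\]
Both $y_{ij}$ and $y_{ji}$ are at least $\max\{0,x_i+x_j-1\}$, and hence so is $\hat y_{ij}$. The constraint $b_{ij}\ge0$ reads $\hat y_{ij}\le x_i$. Since $\hat\y$ is symmetric, $(\x,\hat\y)$ is feasible for $\lp{FT}$. Since $Q$ is symmetric, $f(\x,\hat\y)=f(\x,\y)$. Thus $\obj(\lp{PK})\le\obj(\lp{FT})$, and both claims follow from the inclusions.
\end{proof}

\subsection{LP relaxations of the aggregated models}

We use LP duality in the following form~\cite[Section~7.4]{schrijver}. If $v=\max\{\mathbf p^T\z:H\z\le\mathbf h\}$ is finite, then the dual has an optimal solution, and every optimal dual solution $\w$ satisfies
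\begin{equation}\label{dual}
\w\ge0,\qquad \w^TH=\mathbf p^T,\qquad \w^T\mathbf h=v.
\end{equation}
Here sign constraints count as rows of $H$. If they are treated separately, as is also customary, their multipliers are the dual slack variables. The two conventions therefore allow the same multipliers on all other constraints.

\begin{theorem}[Punnen and Kaur]\label{main}
Let $\mathrm M$ be a basic model, and let $\mathrm A$ be any aggregation of $\mathrm M$ whose multipliers are the corresponding entries of an optimal dual solution $\w$ of $\lp M$. Then $\obj(\lp A)=\obj(\lp M)$. In particular, with multipliers chosen in this way, $\obj(\lp{DW}(\alpha))=\obj(\lp{DW})$, and each of the following has optimal value $\obj(\lp{GW})$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lp{GW}(\alpha)$, $\lp{FT}(\alpha)$, $\lp{PK}(\alpha)$;
\item $\lp{GW}(*,\gamma)$, $\lp{GW}(*,\delta)$, $\lp{GW}(*,\gamma+\delta)$, $\lp{FT}(*,\gamma)$, $\lp{FT}(*,\theta)$, $\lp{PK}(*,\beta)$;
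\item $\lp{GW}(\alpha,\gamma)$, $\lp{GW}(\alpha,\delta)$, $\lp{GW}(\alpha,\gamma+\delta)$, $\lp{FT}(\alpha,\gamma)$, $\lp{FT}(\alpha,\theta)$, $\lp{PK}(\alpha,\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\z=(\x,\y)$ and $v=\obj(\lp M)$. Write all constraints of $\lp M$, including the bounds and those defining $K$, as $s_r(\z)=(\mathbf h-H\z)_r\ge0$. By \eqref{dual},
\[
v-f(\z)=\sum_rw_rs_r(\z)\qquad\text{for every }\z.
\]
Let $\z$ be feasible for $\lp A$. The terms belonging to an aggregated block have a nonnegative sum, since that is a constraint of $\lp A$. Every other term is nonnegative, since its constraint was kept. Hence $f(\z)\le v$.

Conversely, $\lp M$ has an optimal solution with $\y\le1$. For DW these bounds are constraints. For the other models, Theorem~\ref{basic} lets us take an optimal solution of $\lp{FT}$, where $y_{ij}\le x_i\le1$. As $\w\ge0$, this solution is feasible for $\lp A$. Thus $\obj(\lp A)=v$, and (i)--(iii) follow from Theorem~\ref{basic}.
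\end{proof}

\subsection{Zero multipliers}

The proof of the main theorem is complete. We add a comment on combining it with validity. Theorem~\ref{valid} needs positive multipliers, whereas dual variables can vanish. Punnen and Kaur suggest replacing zeros by positive numbers, at a possible cost in the bound. For GW($\alpha,\gamma+\delta$), some cost can be unavoidable.

Consider the QUBO instance EX2 with $n=4$, $\mathbf c=0$, $q_{12}=q_{34}=1$, $q_{23}=q_{41}=-1$ and $q_{13}=q_{24}=0$. On $\lp{GW}$,
\[
f\le(x_1+x_2)+(x_3+x_4)-(x_2+x_3-1)-(x_4+x_1-1)=2.
\]
The value $2$ is attained by taking all $x_i=\frac12$, with $y_{ij}=\frac12$ when $q_{ij}>0$ and $y_{ij}=0$ when $q_{ij}<0$. At this point, every $i$ has a neighbour $j$ with $a_{ij}>0$ and a neighbour $k$ with $g_{ik}>0$. For any positive multipliers, all general constraints of $\lp{GW}(\alpha,\gamma+\delta)$ are therefore strict. A small increase in $y_{12}$ then gives a value above $2$.

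Different blocks give both properties with the same number of constraints.

\begin{corollary}
QBOP has a precise explicit linearization with at most $2n$ general constraints and LP bound $\obj(\lp{GW})$.
\end{corollary}

\begin{proof}
Take $\alpha$ and $\beta$ from an optimal dual solution of $\lp{PK}$. Impose $\x\in K\cap\{0,1\}^n$, $0\le\y\le1$, and
\begin{align}
\sum_{j\in R_i}b_{ij}&\ge0\qquad(i=1,\dots,n),\label{c1}\\
\sum_{j\in R_i,\ j>i}(a_{ij}+a_{ji})&\ge0\qquad(i=1,\dots,n-1),\label{c2}\\
\sum_{(i,j)\in E}(\alpha_{ij}a_{ij}+\beta_{ij}b_{ij})&\ge0.\label{c3}
\end{align}
These inequalities hold on $\lp{FT}$, and in particular whenever $y_{ij}=x_ix_j$ on $E$. So the LP bound is at least $\obj(\lp{FT})=\obj(\lp{GW})$. Theorem~\ref{main}, applied to the single block \eqref{c3}, gives the reverse inequality.

For binary $\x$, the constraints \eqref{c1} and the bounds give $0\le y_{ij}\le x_ix_j$. If $x_i=1$, all slacks in the $i$th sum \eqref{c2} are nonpositive and hence zero. Thus $y_{ij}=y_{ji}=x_ix_j$ for every $(i,j)\in E$ with $i<j$.
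\end{proof}

Constraint \eqref{c3} may be dense and serves only to enforce $f\le\obj(\lp{GW})$. We claim no computational advantage for this model.

\section*{Conclusion}

The theorem of Punnen and Kaur rests on two facts. Averaging $y_{ij}$ and $y_{ji}$ maps $\lp{PK}$ into $\lp{FT}$ without changing the objective, and a dual certificate remains a certificate when its terms are grouped. Neither fact depends on the blocks, on the choice of optimal dual solution, or on $K$, so one argument covers all the models in the theorem.

\end{document}
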